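\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\mbA}{\mathbb A}
\newcommand{\KK}{\mathcal K}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}

\title{When Does Fictitious Play Converge\\ in Stochastic Differential Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when fictitious play finds an open-loop Nash equilibrium of an asymmetric $N$-player stochastic differential game. For linear-quadratic games with nondegenerate additive noise, some weighted average of past play yields convergence if and only if every auxiliary game of Harsanyi's tracing procedure has an equilibrium. This condition can be read off one determinant. It fails on a nonempty open set of games that have a unique equilibrium, and the obstruction is topological and is created by the noise. In an explicit two-player game, every profile built from deterministic controls by best responses and linear combinations leaves some player a gain of at least $1/4$, even if the weights depend on the player, the stage and the date and are chosen with hindsight. Finally, we repair the method. If each player revises only a date-dependent fraction of her strategy, and optimizes with this in mind, the iteration converges geometrically on any horizon. This holds in every such linear-quadratic game that has an equilibrium, and in uniformly elliptic nonlinear games, with no monotonicity, potential or smallness assumption.
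\end{abstract}

\section{Introduction}

Fictitious play \cite{Brown} replaces a game by a sequence of optimization problems, in which each player responds to a belief formed from earlier play. Hu \cite{Hu} built on it a deep learning method for open-loop equilibria of stochastic differential games, where the $N$ control problems of each stage are solved in parallel by neural networks. She proved convergence for the symmetric linear-quadratic model of \cite{CFS} under a smallness condition and observed convergence beyond that condition. For further study she proposed general weighted averages of past play and alternating updates \cite[Sections 5.2--5.3]{Hu}. The method is intended for asymmetric games, where there is no benchmark. This leaves a basic question: \emph{if a game has a unique equilibrium, does some version of fictitious play find it?}

We consider a state in $\RR^d$, which may consist of private and common components:
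\begin{equation}\label{eq:state}
\ud X_t=\Big[b(t,X_t)+\sum_{i=1}^N B^i(t)\alpha^i_t\Big]\ud t+\sigma(t,X_t)\ud W_t,\qquad X_0=x_0 .
\end{equation}
Here $W$ is an $m$-dimensional Brownian motion. Player $i$ chooses a process $\alpha^i$ adapted to $W$ in order to minimize
\begin{equation}\label{eq:cost}
J^i(\alpha)=\EE\Big[\int_0^T f^i(t,X_t,\alpha^i_t)\ud t+g^i(X_T)\Big].
\end{equation}
A profile $\alpha=(\alpha^1,\dots,\alpha^N)$ is an (open-loop Nash) \emph{equilibrium} if no player can lower her cost while the processes of the others stay fixed.

\medskip
\noindent{\bf Main contribution.}
Firstly, we give a necessary and sufficient condition for some weighted fictitious play to converge in a general linear-quadratic game (Theorem~\ref{thm:criterion}). Either ordinary averaging with suitable weights converges geometrically, or no averaging or extrapolation reduces the worst-case error at all. The reason is that each noise increment starts a new deterministic game on the remaining horizon. The spectrum of the best-response operator is therefore connected, and it can surround the point $1$ without containing it. The same analysis shows that the smallness condition of \cite{Hu} can be dropped.

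Secondly, we answer the question above negatively in a strong form (Theorem~\ref{thm:barrier}). There is a two-player game with a unique equilibrium and a closed invariant space of strategies that contains no $\varepsilon$-equilibrium for $\varepsilon<1/4$. From a deterministic initial belief, all weighted and alternating versions of fictitious play stay in this space. So does every method that best responds to mixtures of earlier strategies.

Thirdly, we modify the control problem solved at each stage and prove convergence in linear-quadratic and nonlinear games (Theorem~\ref{thm:revision}). The $N$ problems remain decoupled, each player needs only her own cost, and inexact solutions are allowed.

\medskip
\noindent{\bf Related literature.}
For Markovian equilibria, deep fictitious play was introduced in \cite{HH} and analyzed in \cite{HHL,AAL}. There the beliefs are feedback functions and dynamic programming applies, so the iteration is a different one. In mean field games, learning procedures converge under potential structure \cite{CH,Meynard1} or monotonicity \cite{Meynard2}. Delarue and Vasileiadis \cite{DV} remove these assumptions for a linear-quadratic mean field game by shifting the common noise at each stage.

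Failure of particular learning dynamics is classical \cite{Shapley,HM}; see \cite{MRJS} for policy gradient in linear-quadratic games. In a finite game, however, best responding to an equilibrium among the strategies found so far always terminates at an equilibrium. This is the principle of the double oracle method \cite{MGB} and its deep versions \cite{Lanctot}. Theorem~\ref{thm:barrier} excludes these methods as well.

Several of our tools are known. The role of the polynomial hull of the spectrum comes from the theory of iterative methods \cite{Nevanlinna}, and our convergent weights come from Lindel\"of's summation method \cite{Hardy}. Determinant conditions for open-loop equilibria of deterministic games are in \cite{Engwerda}. Section~\ref{sec:revision} uses the decoupling field of the four step scheme \cite{MPY,Delarue}. Stabilizing an iteration by giving its coordinates very different speeds goes back to Fisher and Fuller \cite{FF}, and was used across players by Leslie and Collins \cite{LC}.

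\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:FP} fixes the setting. Section~\ref{sec:LQ} proves the criterion, Section~\ref{sec:barrier} gives the counterexample, and Section~\ref{sec:revision} treats the modified scheme. Section~\ref{sec:end} discusses the scope of the results.

\section{Fictitious play}\label{sec:FP}

We use the following notation.
\begin{itemize}
\item $(\mathcal F_t)$ is the augmented filtration of $W$, $\EE_t=\EE[\,\cdot\mid\mathcal F_t]$, and $\|\phi\|^2=\EE\int_0^T|\phi_t|^2\ud t$.
\item $A^i\subset\RR^{k_i}$ is nonempty, closed and convex. $\mbA^i$ is the set of progressively measurable $A^i$-valued processes of finite norm, and $\mbA=\prod_i\mbA^i$.
\item $B=(B^1,\dots,B^N)$ and $k=\sum_ik_i$. The state under $\alpha$ is $X^\alpha$, and $\alpha^{-i}$ omits player $i$.
\end{itemize}

Throughout, the coefficients are measurable in $t$ and $C^1$ in the other variables, and the following hold uniformly in $t$. The functions $B$, $\partial_xb$ and $\partial_x\sigma$ are bounded. The gradients of $f^i$ and $g^i$ are Lipschitz. The functions $b,\sigma,f^i,\nabla f^i$ are bounded at the origin. Finally, $f^i$ is $\kappa$-strongly convex in the action, for some $\kappa>0$.

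With $\sigma_l$ and $z_l$ denoting columns, set
\begin{align*}
F^i(t,x,a,y,z)&=\partial_xb(t,x)^\top y+\sum_{l=1}^m\partial_x\sigma_l(t,x)^\top z_l+\partial_xf^i(t,x,a),\\
\hat a^i(t,x,y)&=\operatorname*{arg\,min}_{a\in A^i}\big\{y\cdot B^i(t)a+f^i(t,x,a)\big\}.
\end{align*}
Then $F^i$ is Lipschitz in $(a,y,z)$ and $\hat a^i$ is Lipschitz in $(x,y)$. The adjoint process $Y^{i,\alpha}$ solves the backward stochastic differential equation (BSDE)
\begin{equation}\label{eq:adjoint}
\ud Y_t=-F^i(t,X^\alpha_t,\alpha^i_t,Y_t,Z_t)\ud t+Z_t\ud W_t,\qquad Y_T=\nabla g^i(X^\alpha_T).
\end{equation}
We call $\alpha$ \emph{stationary} if $\alpha^i_t=\hat a^i(t,X^\alpha_t,Y^{i,\alpha}_t)$ for all $i$. By the stochastic maximum principle \cite[Chapter 2]{CD}, this is the first order condition for all players. Thus every equilibrium is stationary, and the converse holds if each $J^i$ is convex in $\alpha^i$.

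When best responses exist and are unique, let $\BR^i(\alpha)$ be the minimizer of $J^i(\cdot,\alpha^{-i})$. Fictitious play with real weights $w_{n,j}$ and initial belief $\alpha^0\in\mbA$ is
\begin{equation}\label{eq:FP}
\alpha^{n+1}=\BR\Big(\sum_{j=0}^n w_{n,j}\,\alpha^j\Big),\qquad \sum_{j=0}^nw_{n,j}=1 .
\end{equation}
The algorithm of \cite{Hu} puts all weight on the last play, while Brown's rule is $w_{n,j}=1/(n+1)$. For unconstrained actions we also allow negative weights, which describe extrapolation. We say that \eqref{eq:FP} \emph{converges uniformly} if $\alpha^n$ tends to an equilibrium uniformly for $\alpha^0$ in bounded sets.

\section{Linear-Quadratic games}\label{sec:LQ}

By an \emph{LQ game} we mean the case where $A^i=\RR^{k_i}$, $b=M(t)x$, $\sigma$ is constant with $\sigma\sigma^\top>0$, and
\[
f^i=\tfrac12x\cdot Q^i(t)x+a\cdot S^i(t)x+\tfrac12a\cdot R^i(t)a,\qquad g^i=\tfrac12x\cdot G^ix ,
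\]
with $Q^i,R^i,G^i$ symmetric. We also require $J^i$ to be uniformly convex in $\alpha^i$. Then $\BR(\alpha)=\KK\alpha+\BR(0)$ for a bounded linear operator $\KK$ on $\mbA$.

Given a prior $\gamma\in\mbA$ and $\theta\in(0,1]$, the auxiliary game $\Gamma(\theta,\gamma)$ of Harsanyi's tracing procedure \cite{Harsanyi} has the costs
\[
\theta J^i(\alpha^i,\alpha^{-i})+(1-\theta)J^i(\alpha^i,\gamma^{-i}).
\]
For $\theta\in\CC$, consider the linear system, for $i=1,\dots,N$,
\begin{equation}\label{eq:ODE}
\begin{aligned}
\dot x^i&=Mx^i+B^ia^i+\theta\sum_{j\ne i}B^ja^j, & a^i&=-(R^i)^{-1}\big(B^{i\top}y^i+S^ix^i\big),\\
-\dot y^i&=M^\top y^i+Q^ix^i+S^{i\top}a^i, & y^i(T)&=G^ix^i(T).
\end{aligned}
\end{equation}
Let $\Delta(s,\theta)$ be the determinant of the linear map $(x^i(T))_i\mapsto(x^i(s))_i$, and put
\[
\Sigma=\{0\}\cup\{1/\theta:\ \theta\in\CC\setminus\{0\},\ \Delta(s,\theta)=0\text{ for some }s\in[0,T]\}.
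\]

\begin{thm}\label{thm:criterion}
For an LQ game, the following are equivalent.
\begin{enumerate}
\item[(i)] For some nonnegative weights, \eqref{eq:FP} converges to an equilibrium from every initial belief.
\item[(ii)] For some real weights, \eqref{eq:FP} converges uniformly.
\item[(iii)] There is a unique equilibrium $\alpha^*$, and there are nonnegative weights and constants $C$ and $\varrho<1$ such that $\|\alpha^n-\alpha^*\|\le C\varrho^n\|\alpha^0-\alpha^*\|$ for all $\alpha^0$ and $n$.
\item[(iv)] Every game $\Gamma(\theta,\gamma)$ has an equilibrium.
\item[(v)] $\Delta(s,\theta)\neq0$ for all $s\in[0,T]$ and $\theta\in(0,1]$, that is, $\Sigma\cap[1,\infty)=\emptyset$.
\end{enumerate}
If the game has an equilibrium $\alpha^*$ and these conditions fail, then for all real weights and all $n$,
\begin{equation}\label{eq:noprogress}
\sup_{\|\alpha^0-\alpha^*\|=1}\|\alpha^n-\alpha^*\|\ge1 .
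\end{equation}
\end{thm}

\begin{prop}\label{prop:special}
In an LQ game, the last-play rule converges uniformly if and only if $\Sigma\subset\{|z|<1\}$, and it then converges geometrically. Brown's rule converges uniformly if and only if $\Sigma\subset\{\re z<1\}$. In the model of \cite[Section 3]{Hu}, the last-play rule converges geometrically for all $N\geq2$, all $T$ and all admissible parameters.
\end{prop}

\subsection{The spectrum of the best response}

Let $L=L^2(0,T;\RR^k)$. Let $L_s$ be the subspace of functions that vanish on $[0,s)$, and $\Pi_s$ the orthogonal projection onto it. Denote by $K_s$ the best-response map of the noiseless game on $[s,T]$ started from the state $0$, extended by zero on $L_s^\perp$. Spectra always refer to complexifications.

\begin{lem}\label{lem:fibres}
The operators $K_s$ are compact and norm continuous in $s$, and $K_T=0$. We have $\Sigma=\bigcup_s\spec K_s$ and $\spec\KK\subset\Sigma$. For every real polynomial $p$,
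\begin{equation}\label{eq:norm}
\|p(\KK)\|=\sup_{s<T}\|p(K_s)|_{L_s}\|\ \ge\ \sup_\Sigma|p| .
\end{equation}
If $\theta>0$ and $I-\theta\KK$ is onto, then $1/\theta\notin\Sigma$.
\end{lem}

\begin{proof}
The state is the uncontrolled state plus a deterministic integral operator applied to $\alpha$. Hence the pathwise gradients of the players' costs in their own controls form a vector
\[
(R+\mathsf D+\mathsf O)\alpha+\psi,\qquad \psi\in L^2(\Omega;L).
\]
Here $R=\operatorname{diag}(R^i)$, and $\mathsf D,\mathsf O$ are deterministic integral operators with bounded kernels. The operator $\mathsf D$ is block diagonal, and the diagonal blocks of $\mathsf O$ vanish. Both $R$ and $R+\mathsf D$ are uniformly positive. If $\mathcal P$ is the orthogonal projection of $L^2(\Omega;L)$ onto $\mbA$, then $\beta=\KK\alpha$ is the unique solution in $\mbA$ of
\begin{equation}\label{eq:FOC}
\mathcal P\big[(R+\mathsf D)\beta+\mathsf O\alpha\big]=0 .
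\end{equation}
In the same way, $K_s=-(R+\Pi_s\mathsf D\Pi_s)^{-1}\Pi_s\mathsf O\Pi_s$. The truncated kernels are continuous in $s$ in the Hilbert--Schmidt norm, which gives the first assertion.

By the deterministic maximum principle, $a=K_s(\theta a)$ holds exactly when $a$ comes from a solution of \eqref{eq:ODE} on $[s,T]$ with all $x^i(s)=0$. For such a solution, $a=0$ if and only if all $x^i(T)=0$. Thus $\Sigma=\bigcup_s\spec K_s$.

By martingale representation, each $\alpha\in L^2(\Omega,\mathcal F_T;L)$ can be written uniquely as
\[
\alpha=\bar\alpha+\sum_{l}\int_0^Th_l(s)\ud W^l_s,\qquad
\|\alpha\|^2=\|\bar\alpha\|_L^2+\sum_l\EE\int_0^T\|h_l(s)\|_L^2\ud s ,
\]
with $\bar\alpha\in L$ and predictable $L$-valued $h_l$. Since $(\mathcal P\alpha)_t=\EE_t\alpha_t$, the projection $\mathcal P$ replaces $h_l(s)$ by $\Pi_sh_l(s)$. So $\mbA$ corresponds to $h_l(s)\in L_s$, and \eqref{eq:FOC} shows that $\KK$ acts by
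\begin{equation}\label{eq:action}
\bar\alpha\mapsto K_0\bar\alpha,\qquad h_l(s)\mapsto K_sh_l(s).
\end{equation}
If $z\notin\Sigma$, the resolvents $(z-K_s)^{-1}$ are continuous in $s$ and preserve $L_s$. They define a bounded inverse of $z-\KK$.

Formula \eqref{eq:action} bounds $\|p(\KK)\|$ by the middle term of \eqref{eq:norm}. For the reverse inequality, fix $s_0<T$ and $v\in L_{s_0}$. Take $h_1(s)=\eta^{-1/2}\mathbf 1_{[s_0,s_0+\eta]}(s)\Pi_sv$, with all other components zero. As $\eta\to0$,
\[
\|\alpha\|\to\|v\|_L,\qquad \|p(\KK)\alpha\|\to\|p(K_{s_0})v\|_L .
\]
This proves the equality in \eqref{eq:norm}. The inequality follows from the spectral mapping theorem.

Finally, if $I-\theta\KK$ is onto, its adjoint is bounded below. The same test processes show that $I-\theta K_{s_0}^*$ is injective on $L_{s_0}$. The Fredholm alternative gives $1/\theta\notin\spec K_{s_0}$.
\end{proof}

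\begin{lem}\label{lem:hull}
The set $\Sigma$ is compact, connected and symmetric about the real axis. If $\Sigma$ meets $[1,\infty)$, then $|p(1)|\le\max_\Sigma|p|$ for every polynomial $p$.
\end{lem}

\begin{proof}
Compactness follows from the norm continuity of $K_s$, and symmetry from the fact that $K_s$ is real. Suppose that $\Sigma$ is a disjoint union of compact sets $\Sigma_0\ni0$ and $\Sigma_1$. The Riesz projection of $K_s$ associated with $\Sigma_1$ is norm continuous in $s$ and vanishes at $s=T$. A nonzero projection has norm at least one, so it vanishes for all $s$. Hence $\Sigma_1=\emptyset$.

The last claim is trivial if $1\in\Sigma$. So let $1\notin\Sigma$ and $z_0\in\Sigma\cap(1,\infty)$. Consider the set of $w\notin\Sigma$ for which $z\mapsto w-z$ has a continuous logarithm on $\Sigma$. It is open and closed in $\CC\setminus\Sigma$, because $(w'-z)/(w-z)$ is uniformly close to $1$ when $w'$ is close to $w$. It contains all large $w$, and hence the unbounded component of $\CC\setminus\Sigma$.

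Suppose that $1$ lies in this component. Choose a continuous logarithm $\ell(z)$ of $1-z$ on $\Sigma$ with $\ell(0)=0$. Then $\overline{\ell(\bar z)}$ is another one with the same value at $0$, and the two agree since $\Sigma$ is connected. Thus $\ell(z_0)$ is real, which contradicts $1-z_0<0$. Therefore $1$ lies in a bounded component, whose boundary is contained in $\Sigma$, and the maximum modulus principle applies.
\end{proof}

For $\theta=1$ and $x^1=\dots=x^N=x$, write the differential equations in \eqref{eq:ODE} as $\frac{\mathrm d}{\mathrm dt}(x,y)=\mathsf A(t)(x,y)$, where $y=(y^i)_i$. Write the terminal condition as $y(T)=Gx(T)$.

\begin{lem}\label{lem:exist}
An LQ game has an equilibrium if and only if $1\notin\Sigma$. In that case the equilibrium is unique, and there is a Lipschitz matrix function $P$ with $P(T)=G$ such that the flow of $\mathsf A$ preserves the relation $y=P(t)x$.
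\end{lem}

\begin{proof}
If $1\notin\Sigma$, then $I-\KK$ is invertible, so there is exactly one equilibrium.

Let $\Lambda=(\Lambda_1,\Lambda_2)$ solve $\dot\Lambda=-\Lambda\mathsf A$ with $\Lambda(T)=(-G,I)$. This matrix is Lipschitz in $t$ and has full row rank, and $\Lambda_1x+\Lambda_2y$ is constant along the flow. Hence $\Lambda_2(s)$ is singular exactly when a nonzero solution has $x(s)=0$ and $y(T)=Gx(T)$, that is, when $1\in\spec K_s$. If $1\notin\Sigma$, we take $P=-\Lambda_2^{-1}\Lambda_1$.

Now suppose that there is an equilibrium, with state $X$ and stacked adjoint processes $(Y,Z)$. By stationarity, $\Lambda_1X+\Lambda_2Y$ is a martingale that vanishes at $T$. Therefore
\[
\Lambda_1(t)\sigma+\Lambda_2(t)Z_t=0\qquad \ud t\otimes\ud\mathbb P\text{-a.e.}
\]
Suppose that $v^\top\Lambda_2(s)=0$ for some $s$ and some $v\ne0$. Then $v^\top\Lambda_1(s)\neq0$, and so $v^\top\Lambda_1(s)\sigma\ne0$. Since $|v^\top\Lambda_2(t)|\le C|t-s|$, we obtain $|Z_t|\ge c/|t-s|$ near $s$, with $c>0$. This contradicts the square integrability of $Z$. Hence $1\notin\Sigma$.
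\end{proof}

\subsection{Proof of the criterion}

If an equilibrium $\alpha^*$ exists, it is unique by Lemma~\ref{lem:exist}, and induction in \eqref{eq:FP} gives
\[
\alpha^n-\alpha^*=p_n(\KK)(\alpha^0-\alpha^*),\qquad p_0=1,\quad p_{n+1}(z)=z\sum_jw_{n,j}p_j(z).
\]
We have $p_n(1)=1$. If the weights are nonnegative, so are the coefficients of $p_n$.

\smallskip\noindent\emph{Proof of \eqref{eq:noprogress} and (ii)$\Rightarrow$(v).}
If (v) fails, then \eqref{eq:norm} and Lemma~\ref{lem:hull} give $\|p_n(\KK)\|\ge|p_n(1)|=1$.

\smallskip\noindent\emph{(i)$\Rightarrow$(v).}
An equilibrium exists, so $1\notin\Sigma$. Suppose that $z_0\in\Sigma\cap(1,\infty)$. By the uniform boundedness principle, $C:=\sup_n\|p_n(\KK)\|<\infty$, and so $p_n(z_0)\le C$. The coefficients are nonnegative, so $|p_n|\le C$ on the disc $|z|<z_0$. A subsequence converges there locally uniformly to a holomorphic function $p_\infty$ with $p_\infty(1)=1$.

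For $v\in L$, the initial error $v(t)W^1_t$ and \eqref{eq:action} give
\[
\int_0^T\|p_n(K_s)\Pi_sv\|_L^2\ud s\to0 .
\]
Use a countable dense set of $v$, a diagonal argument and the bound \eqref{eq:norm}. Along a further subsequence, $p_n(K_s)\to0$ strongly on $L_s$ for almost every $s$. For such $s$, the function $p_\infty$ vanishes at all nonzero eigenvalues of $K_s$ in the disc. By continuity of Riesz projections, every nonzero point of $\Sigma$ is a limit of eigenvalues of such $K_s$. Thus $p_\infty=0$ on $\Sigma\cap\{0<|z|<z_0\}$. The connected set $\Sigma$ contains $0$ and $z_0$, so it meets every circle $|z|=\varrho<z_0$. Hence $p_\infty\equiv0$, a contradiction.

\smallskip\noindent\emph{(v)$\Rightarrow$(iii).}
Let $\omega_j=e^{-\delta j\log j}$, with $\omega_0=1$. Lindel\"of's theorem \cite[\S4.11]{Hardy} states that $\sum_{j\ge0}\omega_jz^j\to(1-z)^{-1}$ as $\delta\downarrow0$, uniformly on compact subsets of $\CC\setminus[1,\infty)$. We may therefore choose $\delta$, and then an integer $\nu$, such that
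\[
p(z)=1-(1-z)\sum_{j<\nu}\omega_jz^j=\sum_{j=1}^{\nu-1}(\omega_{j-1}-\omega_j)z^j+\omega_{\nu-1}z^\nu
\]
satisfies $\max_\Sigma|p|<1$. The coefficients of $p$ are nonnegative and sum to one.

Now play in cycles. Starting from the current belief, take $\nu$ successive best responses, and let the next belief be their average with these coefficients. This is of the form \eqref{eq:FP}. Each cycle multiplies the error of the belief by $p(\KK)$, whose spectral radius is less than one. This proves (iii), which implies (i) and (ii).

\smallskip\noindent\emph{(iv)$\Leftrightarrow$(v).}
The gradients are affine, so the equilibria of $\Gamma(\theta,\gamma)$ are the solutions of
\[
(I-\theta\KK)\alpha=(1-\theta)\KK\gamma+\BR(0).
\]
Under (v) the operator on the left is invertible. Conversely, assume (iv). The case $\theta=1$ gives $1\notin\Sigma$. For $\theta<1$, subtracting the equation with $\gamma=0$ shows that the range of $I-\theta\KK$ contains that of $\KK$. Since $I=(I-\theta\KK)+\theta\KK$, the operator $I-\theta\KK$ is onto. Lemma~\ref{lem:fibres} gives $1/\theta\notin\Sigma$. \qed

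\begin{rem}
Without noise, and with deterministic controls, only $K_0$ matters. Its spectrum is countable and does not separate the plane. By Runge's theorem, real weights then succeed whenever $1\notin\spec K_0$. The obstruction \eqref{eq:noprogress} is thus caused by the noise.
\end{rem}

\subsection{The last-play rule and Brown's rule}

We prove Proposition~\ref{prop:special}. The two rules have
\[
p_n(z)=z^n\qquad\text{and}\qquad p_{n+1}(z)=z\prod_{j=2}^{n+1}\Big(1+\frac{z-1}{j}\Big).
\]
These polynomials tend to zero locally uniformly on $\{|z|<1\}$ and $\{\re z<1\}$ respectively, and have modulus at least one elsewhere. The first two assertions follow from the holomorphic functional calculus and \eqref{eq:norm}. Sufficiency does not use the nondegeneracy of $\sigma$.

In the model of \cite{CFS,Hu}, let $\tilde x^i=\frac1N\sum_jx^j-x^i$. Player $i$ has drift $a\tilde x^i+\alpha^i$, running cost $\frac12(\alpha^i)^2-q\alpha^i\tilde x^i+\frac\epsilon2(\tilde x^i)^2$ and terminal cost $\frac c2(\tilde x^i)^2$. The parameters satisfy $a,q,c\ge0$ and $q^2\le\epsilon$. In the noiseless game on $[s,T]$ we have $\tilde x^i=\mathsf V(\pi^i-\alpha^i)$, where $\pi^i$ is the mean of the other players' controls and
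\[
(\mathsf Vv)(t)=\Big(1-\frac1N\Big)\int_s^te^{-a(t-\tau)}v(\tau)\ud\tau .
\]
Define the self-adjoint operator $\mathsf Q$ by $\langle\mathsf Qv,v\rangle=\epsilon\|\mathsf Vv\|^2+c|(\mathsf Vv)(T)|^2$. The best response is $\mathsf T\pi^i$, where
\[
\mathsf T=\big(I+q(\mathsf V+\mathsf V^*)+\mathsf Q\big)^{-1}(q\mathsf V+\mathsf Q).
\]
For a unit vector $v$, put $w=q\langle\mathsf Vv,v\rangle$ and $\chi=\langle\mathsf Qv,v\rangle$. With $x=\mathsf Vv$,
\[
\Big(1-\frac1N\Big)\re\langle\mathsf Vv,v\rangle=\tfrac12|x(T)|^2+a\|x\|^2 .
\]
So $\re w\ge0$, which also verifies uniform convexity. Moreover $|w|^2\le q^2\|\mathsf Vv\|^2\le\chi$. If $\mathsf Tv=zv$, then
\[
|z|^2=\frac{|w+\chi|^2}{(1+\chi+2\re w)^2}\le\frac{\chi^2+2\chi\re w+\chi}{(1+\chi+2\re w)^2}<1 .
\]
The operator $K_s$ is the tensor product of $\mathsf T$ with a symmetric matrix whose eigenvalues are $1$ and $-1/(N-1)$. Hence $\Sigma\subset\{|z|<1\}$. \qed

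\section{A game that best responses cannot solve}\label{sec:barrier}

Theorem~\ref{thm:criterion} concerns simultaneous play, with weights that are fixed in advance and common to all players and dates. We now give a game in which lifting these restrictions does not help.

Identify $\RR^2$ with $\CC$, let $T=2$, and define
\[
\mu(s)=(1-e^{2\pi\ii s})\mathbf 1_{[0,1]}(s),\qquad \varphi(t)=-\frac{\mathrm d}{\mathrm dt}\big[(3-t)\mu(t)\big].
\]
Thus $\varphi$ is bounded, it vanishes on $(1,2]$, and $\int_s^2\varphi=(3-s)\mu(s)$. There are two players $j=1,2$ with complex actions, and $j'=3-j$ denotes the opponent. The states start at $0$ and are driven by six independent standard planar Brownian motions:
\begin{equation}\label{eq:example}
\begin{gathered}
\ud\xi^j_t=\alpha^j_t\ud t+\ud W^{j,1}_t,\qquad
\ud\eta^j_t=\overline{\varphi(t)}\,\alpha^j_t\ud t+\ud W^{j,2}_t,\\
\ud\zeta^j_t=\mathbf 1_{[1,2]}(t)\,\alpha^{j'}_t\ud t+\ud W^{j,3}_t,\\
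J^j=\EE\Big[\frac12\int_0^2|\alpha^j_t|^2\ud t+\frac12|\xi^j_2|^2+\re\big(\eta^j_2\,\overline{\zeta^j_2}\big)\Big].
\end{gathered}
\end{equation}
Since $\zeta^j$ does not depend on $\alpha^j$, the cost $J^j$ is $1$-strongly convex in $\alpha^j$. So \eqref{eq:example} is an LQ game.

Call a control \emph{reachable} if it belongs to the smallest closed set of controls that contains the deterministic ones and is stable under the following operations:
\begin{enumerate}
\item[(a)] taking either player's best response to a control in the set;
\item[(b)] forming $w(t)\alpha_t+w'(t)\alpha'_t$ from controls $\alpha,\alpha'$ in the set, where $w,w'$ are bounded measurable deterministic functions.
\end{enumerate}
The weights may have any sign, and may be chosen with full knowledge of the game, its equilibrium and all earlier strategies.

\begin{thm}\label{thm:barrier}
The game \eqref{eq:example} has a unique equilibrium. For every pair $\alpha=(\alpha^1,\alpha^2)$ of reachable controls,
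\begin{equation}\label{eq:gain}
\max_{j=1,2}\Big(J^j(\alpha)-\inf_{\beta\in\mbA^j}J^j(\beta,\alpha^{j'})\Big)\ \ge\ \frac14 .
\end{equation}
The same holds if each player randomizes over finitely many reachable controls, independently of the other player and of $W$. Moreover, every LQ game with coefficients uniformly close enough to those of \eqref{eq:example} has a unique equilibrium and violates the conditions of Theorem~\ref{thm:criterion}.
\end{thm}

\begin{proof}
\emph{Step 1: the equilibrium.}
The best response $\beta^j$ to $\alpha^{j'}$ satisfies
\begin{equation}\label{eq:exBR}
\beta^j_t=-\EE_t\big[\xi^j_2+\varphi(t)\zeta^j_2\big],
\end{equation}
where $\xi^j$ is driven by $\beta^j$. In the noiseless game on $[s,2]$, integrating this equation gives
\[
\xi^j_2=-(2-s)\xi^j_2-(3-s)\mu(s)\zeta^j_2,\qquad\text{that is,}\qquad \xi^j_2=-\mu(s)\zeta^j_2 .
\]
Thus $K_s=0$ for $s\ge1$. For $s<1$,
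\[
(K_s\alpha)^j=v_s\int_1^2\alpha^{j'}_t\ud t,\qquad v_s(t)=\mathbf 1_{[s,2]}(t)\big(\mu(s)-\varphi(t)\big).
\]
The range consists of the pairs $(z_1v_s,z_2v_s)$, and $K_s$ acts on them by
\begin{equation}\label{eq:swap}
(z_1,z_2)\mapsto(\mu(s)z_2,\ \mu(s)z_1).
\end{equation}
Since $|\mu(s)-1|=1$, we have $\mu(s)\ne\pm1$. Hence $1\notin\Sigma$, and there is a unique equilibrium.

\smallskip\noindent\emph{Step 2: an invariant space.}
For $\Xi\in L^2(\Omega;\CC)$, define $D\Xi\in L^2(0,1;\CC)$ by requiring that $\int_0^1(D\Xi)(s)\ud W^{1,3}_s$ be the orthogonal projection of $\Xi$ onto the space of such integrals with deterministic integrand. The map $D$ is complex linear. It annihilates constants and the values of the other five Brownian motions, and
\[
D(\EE_t\Xi)=\mathbf 1_{[0,t]}D\Xi,\qquad DW^{1,3}_2=1,\qquad \|D\Xi\|_{L^2}^2\le\tfrac12\EE|\Xi|^2 .
\]
Applying $D$ to \eqref{eq:exBR} gives
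\[
(D\beta^j_t)(s)=-\mathbf 1_{\{s\le t\}}\big[(D\xi^j_2)(s)+\varphi(t)(D\zeta^j_2)(s)\big].
\]
Integrating in $t$ as in Step 1, we get $D\xi^j_2=-\mu\,D\zeta^j_2$. Therefore
\begin{equation}\label{eq:key}
D\beta^j_t=\mu\cdot\Big(\mathbf 1_{\{j=1\}}+\int_1^2D\alpha^{j'}_\tau\ud\tau\Big)\qquad\text{for a.e. }t\in(1,2).
\end{equation}
Let $\mathcal H\subset L^2(0,1;\CC)$ be the Hardy space, that is, the closed span of the functions $e^{2\pi\ii ns}$ with $n\ge0$. For $h\in\mathcal H$,
\begin{equation}\label{eq:hardy}
\mu h\in\mathcal H\qquad\text{and}\qquad\int_0^1\mu h\ud s=\int_0^1h\ud s .
\end{equation}
Let $\mathcal V$ be the space of controls $\alpha$ such that $D\alpha_t\in\mathcal H$ for almost every $t\in(1,2)$. It is closed, contains the deterministic controls, and is stable under (b). By \eqref{eq:key} and \eqref{eq:hardy}, it is also stable under (a). So it contains every reachable control.

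\smallskip\noindent\emph{Step 3: the gain from deviating.}
Define
\[
\Phi(\alpha)=\sum_{j=1}^2\int_1^2\!\!\int_0^1(D\alpha^j_t)(s)\ud s\ud t,
\qquad\text{so that}\quad |\Phi(\alpha)|\le\frac{\|\alpha^1\|+\|\alpha^2\|}{\sqrt2}.
\]
Equations \eqref{eq:key} and \eqref{eq:hardy} show that
\[
\Phi(\BR(\alpha))=\Phi(\alpha)+1\qquad\text{for all }\alpha\in\mathcal V\times\mathcal V .
\]
Hence $\|\BR^j(\alpha)-\alpha^j\|^2\ge1/2$ for some $j$. By strong convexity, player $j$ gains at least half of this amount by deviating. This is \eqref{eq:gain}.

The cost $J^j$ is convex in $\alpha^j$ and affine in $\alpha^{j'}$. So the gain at a pair of independent mixtures is at least the gain at the pair of their means, and the means are reachable.

\smallskip\noindent\emph{Step 4: nearby games.}
The operators $K_s$ depend continuously on the coefficients, uniformly in $s$. So $1\notin\Sigma$ persists under small perturbations.

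Since $\mu(1/2)=2$, we can choose a small closed interval $I$ centered at $1/2$ on which $|\mu-2|<1/2$. By \eqref{eq:swap}, for $s\in I$ the real spectral subspace of $K_s$ for the disc $|z-2|<1/2$ is the plane $z_1=z_2$. On it, $K_s$ is multiplication by $\mu(s)$. For a nearby game, with operators $K'_s$, the corresponding subspace is again a plane. It has a basis $e_1(s),e_2(s)$, continuous in $s$, obtained by applying the Riesz projection to the basis $1,\ii$ of the unperturbed plane.

The $e_2(s)$-coordinate of $K'_se_1(s)$ is uniformly close to $\operatorname{Im}\mu(s)=-\sin2\pi s$, which has opposite signs at the ends of $I$. So this coordinate vanishes for some $s\in I$. Then $K'_s$ has a real eigenvalue in $(3/2,5/2)$, and condition (v) fails.
\end{proof}

\section{Fictitious play with partial revision}\label{sec:revision}

By Theorem~\ref{thm:barrier}, changing the weights of the belief is not enough. We change the response as well. For $\lambda\ge0$ let
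\[
c(t)=e^{-\lambda(T-t)} .
\]
At date $t$, a player revises only the fraction $c(t)$ of her current action, and she takes this into account when she optimizes. Given the current profile $\alpha$, player $i$ minimizes
\begin{equation}\label{eq:revcost}
\EE\Big[\int_0^T\big\{(1-c)f^i(t,X^{[i]}_t,\alpha^i_t)+c\,f^i(t,X^{[i]}_t,\beta^i_t)\big\}\ud t+g^i(X^{[i]}_T)\Big]
\end{equation}
over $\beta^i\in\mbA^i$, where $X^{[i]}$ is the state under $\big((1-c)\alpha^i+c\beta^i,\ \alpha^{-i}\big)$. For $\lambda=0$ this is the problem solved in \cite{Hu}.

The adjoint process $Y^{[i]}$ of \eqref{eq:revcost} solves \eqref{eq:adjoint} along $X^{[i]}$, with the driver
\[
(1-c)F^i(t,X^{[i]}_t,\alpha^i_t,y,z)+c\,F^i(t,X^{[i]}_t,\beta^i_t,y,z).
\]
The gradient of \eqref{eq:revcost} is $c\,[\partial_af^i(t,X^{[i]},\beta^i)+B^{i\top}Y^{[i]}]$. We call $\beta\in\mbA$ an \emph{$\varepsilon$-reply} to $\alpha$ if
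\[
\|\beta-\hat\beta\|\le\varepsilon,\qquad\text{where }\hat\beta^i_t=\hat a^i(t,X^{[i]}_t,Y^{[i]}_t).
\]
Exact minimizers form a $0$-reply. The scheme is
\begin{equation}\label{eq:scheme}
\alpha^{n+1}_t=(1-c(t))\,\alpha^n_t+c(t)\,\beta^n_t,\qquad\beta^n\text{ an $\varepsilon_n$-reply to }\alpha^n .
\end{equation}

We call the game \emph{bounded and elliptic} if the sets $A^i$ are compact, the functions $b,\sigma,\partial_xf^i,\nabla g^i$ are bounded, $\sigma$ is Lipschitz in $(t,x)$, and $\sigma\sigma^\top$ is uniformly positive definite.

\begin{thm}\label{thm:revision}
Suppose that the game is either an LQ game that has an equilibrium, or bounded and elliptic. Then it has exactly one stationary profile $\alpha^*$. This is the equilibrium whenever one exists, and in particular when each $J^i$ is convex in $\alpha^i$. There are constants $\lambda_0$ and $C$, depending only on the game, with the following properties.
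\begin{enumerate}
\item[(a)] If $\lambda\ge\lambda_0$ and $\varepsilon_n\le\varepsilon$, then for every $\alpha^0\in\mbA$,
\[
\|\alpha^n-\alpha^*\|^2\le C\big(1-\tfrac12e^{-\lambda T}\big)^n\|\alpha^0-\alpha^*\|^2+Ce^{\lambda T}\varepsilon^2 .
\]
\item[(b)] Use at stage $n$ the fraction $c_n(t)=(n+1)^{-(T-t)/(2T)}$, which depends on the game only through $T$. If $\varepsilon_n=o(n^{-1/4})$, then $\alpha^n\to\alpha^*$. If $\varepsilon_n=0$, then $\|\alpha^n-\alpha^*\|^2=O(e^{-\sqrt n})$.
\item[(c)] Every $\alpha\in\mbA$ satisfies $\|\alpha-\alpha^*\|^2\le C\sum_i\|\alpha^i-\hat a^i(\cdot,X^\alpha,Y^{i,\alpha})\|^2$.
\end{enumerate}
\end{thm}

\begin{rem}
In both classes, $\varepsilon$-replies exist for every $\varepsilon>0$. Indeed, \eqref{eq:revcost} is continuous and bounded below. For any $\delta>0$, Ekeland's principle gives a $\beta^i$ at which the derivative in the direction $\hat\beta^i-\beta^i$ is at least $-\delta\|\hat\beta^i-\beta^i\|$. By strong convexity of $f^i$, this derivative is at most $-\kappa e^{-\lambda T}\|\hat\beta^i-\beta^i\|^2$. In an LQ game, \eqref{eq:revcost} is uniformly convex and has an exact minimizer.
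\end{rem}

\subsection{The decoupling field}

The following object is used only in the analysis. The players do not compute it.

\begin{lem}\label{lem:field}
Under either hypothesis of Theorem~\ref{thm:revision}, there are continuous functions $u^i:[0,T]\times\RR^d\to\RR^d$, with $\partial_xu^i$ bounded, that have the following property. Put $a^{*,i}(t,x)=\hat a^i(t,x,u^i(t,x))$. For each $\gamma\in\mbA$, the processes $U_t=u^i(t,X^\gamma_t)$ and $V_t=(\partial_xu^i\,\sigma)(t,X^\gamma_t)$ satisfy $U_T=\nabla g^i(X^\gamma_T)$ and
\begin{equation}\label{eq:ito}
\ud U_t=\big[-F^i(t,X^\gamma_t,a^{*,i},U_t,V_t)+\partial_xu^i\,B\,(\gamma_t-a^*)\big]\ud t+V_t\ud W_t ,
\end{equation}
where $a^*$ and $\partial_xu^i$ are evaluated at $(t,X^\gamma_t)$.
\end{lem}

\begin{proof}
Equation \eqref{eq:ito} is It\^o's formula for a solution of
\begin{equation}\label{eq:PDE}
\partial_tu^i+\tfrac12\operatorname{Tr}(\sigma\sigma^\top\partial_x^2u^i)+\partial_xu^i(b+Ba^*)+F^i(t,x,a^{*,i},u^i,\partial_xu^i\sigma)=0
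\end{equation}
with $u^i(T,\cdot)=\nabla g^i$. In the LQ case take $u(t,x)=P(t)x$. Then \eqref{eq:PDE} is the invariance stated in Lemma~\ref{lem:exist}.

In the bounded elliptic case this is the four step scheme \cite{MPY,Delarue}. We recall the argument under our hypotheses. Write the last two terms of \eqref{eq:PDE} as $\Psi(t,x,u,\partial_xu)$. Uniformly in $(t,x)$, the function $\Psi$ is locally Lipschitz in its last two arguments. It grows at most linearly in them, because $b+Ba^*$ is bounded.

Let $\mathsf P_{t,s}$ be the transition operators of $\ud X=\sigma\ud W$. The Gaussian bounds on the fundamental solution \cite[Chapter IV]{LSU} give
\[
\|\partial_x\mathsf P_{t,s}\phi\|_\infty\le C\min\big\{(s-t)^{-1/2}\|\phi\|_\infty,\ \operatorname{Lip}(\phi)\big\}.
\]
Hence the equation
\[
u(t)=\mathsf P_{t,T}\nabla g+\int_t^T\mathsf P_{t,s}\Psi(s,\cdot,u(s),\partial_xu(s))\ud s
\]
is solvable on a short interval, by contraction in the norm $\sup_t\|u(t)\|_{W^{1,\infty}}$. By linear growth and Gronwall's lemma with the kernel $(s-t)^{-1/2}$, this norm stays bounded, so the solution extends to $[0,T]$. By the interior $L^p$ estimates \cite[Chapter IV]{LSU}, it lies in $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$ and solves \eqref{eq:PDE} almost everywhere. The process $X^\gamma$ has bounded drift and uniformly elliptic diffusion, so the It\^o--Krylov formula \cite[Section 2.10]{Krylov} applies.
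\end{proof}

\subsection{Proof of convergence}

Define the residual of a profile by $r(\alpha)_t=\alpha_t-a^*(t,X^\alpha_t)$.

\begin{lem}\label{lem:step}
There are constants $\lambda_0\ge1$ and $C$ such that the following holds. If $\lambda\ge\lambda_0$, $\beta$ is an $\varepsilon$-reply to $\alpha$, and $\alpha'=(1-c)\alpha+c\beta$, then
\[
\|r(\alpha')\|^2\le\big(1-\tfrac12e^{-\lambda T}\big)\|r(\alpha)\|^2+C\varepsilon^2 .
\]
\end{lem}

\begin{proof}
Below, $C$ does not depend on $\lambda\ge1$, $\alpha$, $\beta$ or $\varepsilon$. For a weight $w$, write $\|\phi\|_w^2=\EE\int_0^Tw|\phi|^2\ud t$. We shall use
\[
\|\cdot\|_c\le\|\cdot\|\le\|\cdot\|_{1/c}\qquad\text{and}\qquad\int_0^tc(s)\ud s\le\frac{c(t)}\lambda .
\]
Put $X=X^\alpha$, $r=r(\alpha)$ and $\rho=\|\beta-\alpha\|_c$.

\smallskip\noindent\emph{Forward estimate.}
Let $X'$ be one of $X^{\alpha'},X^{[1]},\dots,X^{[N]}$. Its control differs from $\alpha$ by at most $c|\beta-\alpha|$. The stability estimate for SDEs \cite[Section 3.2]{Zhang} and the Cauchy--Schwarz inequality give
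\[
\EE|X'_t-X_t|^2\le C\,\EE\Big(\int_0^tc\,|\beta-\alpha|\ud s\Big)^2\le\frac{C\,c(t)}{\lambda}\rho^2 .
\]
Hence
\begin{equation}\label{eq:fwd}
\|X'-X\|_{1/c}\le C\lambda^{-1/2}\rho .
\end{equation}

\smallskip\noindent\emph{Backward estimate.}
Compare the BSDE for $Y^{[i]}$ with \eqref{eq:ito} along $X^{[i]}$. The terminal values agree. At equal values of $(y,z)$, the drivers differ by at most $C\Theta$, where
\[
\Theta=|r|+|\beta-\alpha|+|X^{[i]}-X| .
\]
The stability estimate for BSDEs \cite[Section 4.2]{Zhang} gives
\[
\EE|Y^{[i]}_t-u^i(t,X^{[i]}_t)|^2\le C\,\EE\int_t^T\Theta_s^2\ud s .
\]
Multiply by $c(t)$, integrate, and exchange the integrals. With \eqref{eq:fwd}, this yields
\begin{equation}\label{eq:bwd}
\|Y^{[i]}-u^i(\cdot,X^{[i]})\|_c\le C\lambda^{-1/2}\|\Theta\|_c\le C\lambda^{-1/2}\big(\|r\|_c+\rho\big).
\end{equation}

\smallskip\noindent\emph{Combining the estimates.}
Let $e=\beta-a^*(\cdot,X)$. Since $\hat a^i$ and $u^i$ are Lipschitz, \eqref{eq:fwd} and \eqref{eq:bwd} imply
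\[
\|e\|_c\le\varepsilon+C\lambda^{-1/2}\big(\|r\|_c+\rho\big).
\]
As $\beta-\alpha=e-r$, it follows that $\rho\le2\varepsilon+3\|r\|_c$ once $C\lambda^{-1/2}\le1/2$. Now
\[
r(\alpha')=(1-c)\,r+c\,e',\qquad e'=e+\frac{a^*(\cdot,X)-a^*(\cdot,X^{\alpha'})}{c}.
\]
Since $\|\phi/c\|_c=\|\phi\|_{1/c}$, we get $\|e'\|_c\le C\varepsilon+C\lambda^{-1/2}\|r\|_c$. By convexity of the square,
\[
\|r(\alpha')\|^2\le\|r\|^2-\|r\|_c^2+\|e'\|_c^2\le\|r\|^2-\tfrac12\|r\|_c^2+C\varepsilon^2
\]
for all large $\lambda$. Finally, $c\ge e^{-\lambda T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:revision}]
The feedback $a^*$ is Lipschitz in $x$. Let $X^*$ solve \eqref{eq:state} with this feedback, and let $\alpha^*_t=a^*(t,X^*_t)$. For $\gamma=\alpha^*$, equation \eqref{eq:ito} is the adjoint equation, so $\alpha^*$ is stationary. For any $\alpha$, the state $X^\alpha$ solves the equation of $X^*$ with the extra drift $B\,r(\alpha)$. The stability estimate for SDEs, applied to this equation and to \eqref{eq:state}, gives
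\begin{equation}\label{eq:equiv}
C^{-1}\|\alpha-\alpha^*\|\le\|r(\alpha)\|\le C\|\alpha-\alpha^*\| .
\end{equation}

Any $\alpha$ is an $\varepsilon$-reply to itself, with $\varepsilon^2$ equal to the sum in (c). In this case $\alpha'=\alpha$. Lemma~\ref{lem:step} with $\lambda=\lambda_0$, together with \eqref{eq:equiv}, gives (c). In particular, $\alpha^*$ is the only stationary profile.

Iterating Lemma~\ref{lem:step} gives (a). In (b) we have $\lambda_n=\log(n+1)/(2T)\ge\lambda_0$ for all large $n$. From then on,
\[
\|r(\alpha^{n+1})\|^2\le\Big(1-\frac1{2\sqrt{n+1}}\Big)\|r(\alpha^n)\|^2+C\varepsilon_n^2 ,
\]
and both claims follow.
\end{proof}

\begin{rem}
Both features of \eqref{eq:scheme} are needed. With ordinary best responses in place of \eqref{eq:revcost}, every choice of $c_n(t)$ fails in the game \eqref{eq:example}. To see that the dependence on the date is needed, take $T=1$ and
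\begin{gather*}
\ud\eta^j_t=\alpha^j_t\ud t+\ud W^{j,2}_t,\qquad\ud\zeta^j_t=-\mu'(t)\alpha^{j'}_t\ud t+\ud W^{j,3}_t,\\
J^j=\EE\Big[\frac12\int_0^1|\alpha^j_t|^2\ud t-\re\big(\eta^j_1\overline{\zeta^j_1}\big)\Big].
\end{gather*}
For every $c>0$, the minimizer of \eqref{eq:revcost} is the ordinary best response $\EE_t\zeta^j_1$. The operator $K_s$ maps into the pairs of constants and acts on them by \eqref{eq:swap}. So the equilibrium is unique and $2\in\Sigma$. By Theorem~\ref{thm:criterion}, no sequence of constants $c_n\in(0,1]$ gives convergence from every initial belief.
\end{rem}

\section{Conclusion and discussion}\label{sec:end}

For open-loop LQ games, existence of an equilibrium means that $\Sigma$ avoids the point $1$. Convergence of some weighted fictitious play means that $\Sigma$ avoids the whole half-line $[1,\infty)$. The games that satisfy the first condition but not the second include an open set, and in one of them no linear recombination of best responses approaches the equilibrium. Partial revision converges under the first condition alone, and it also applies to nonlinear games. Theorem~\ref{thm:revision}(c) addresses the concern in \cite[Section 5]{Hu} that the algorithm may stop at a local equilibrium. In the games covered, a small first order residual certifies closeness to $\alpha^*$.

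Our negative results concern exact best responses. The constants in Theorem~\ref{thm:revision} depend on the Lipschitz constant of the decoupling field, which may grow with $N$ or as the noise decreases, so the geometric rate may be slow. The theorem accepts any solver that produces $\varepsilon$-replies, but we do not prove that training a given neural network produces them. Controlled volatility, and running costs that depend directly on the opponents' actions, are not covered.

\end{document}
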